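\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\bk}{\mathbf k}
\newcommand{\by}{\mathbf y}
\newcommand{\dd}{\,\mathrm d}
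\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sech}{\operatorname{sech}}

\title[Analyticity of the Parisi density]{The Parisi density of the SK spin glass is analytic inside its support, down to zero temperature in zero field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the zero-temperature Parisi minimizer of the zero-field Sherrington--Kirkpatrick model, previously known to be smooth on $[0,1)$, is real analytic on $(0,1)$ and is the Borel sum of its Taylor series at $0$. Its density lies between two constant multiples of $(1-t)^{-3/2}$. At each inverse temperature $\beta>1$, the rescaled Parisi measure has the same properties below the top of its support, with constants independent of $\beta$. This disproves the conjecture of Crisanti and Rizzo that the Parisi function $q(x)$ is nowhere analytic. For mixed $p$-spin models with an external field, we obtain interior analyticity and Borel summability at both endpoints on every compact subinterval of $[0,1)$ where the self-consistency equation holds.
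\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Parisi's solution \cite{Parisi} of the Sherrington--Kirkpatrick (SK) model \cite{SK} expresses the free energy as a minimum over nondecreasing functions. The formula is a theorem of Guerra \cite{Guerra} and Talagrand \cite{Talagrand}, and its ground-state version is due to Auffinger and Chen \cite{ACground}. The support of the minimizer has recently been determined at all temperatures \cite{Lopatto,Chen}. Our subject is the regularity of the minimizer on this support.

The zero-field Hamiltonian is $H_N(\sigma):=N^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j$, where $\sigma\in\{-1,1\}^N$ and the $g_{ij}$ are independent standard Gaussians. We use one normalization for all $\beta\in(0,\infty]$. Set
\[
 h_\beta(x):=\beta^{-1}\log\cosh(\beta x)\quad\text{and}\quad h_\infty(x):=|x|.
\]
Let $\cU$ be the set of nondecreasing, right-continuous, integrable functions $\gamma:[0,1)\to[0,\infty)$. For $\gamma\in\cU$, solve
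\[
 \partial_tu+\tfrac12\bigl(u_{xx}+\gamma(t)u_x^2\bigr)=0,\qquad u(1,\cdot)=h_\beta,
\]
and put $\mathcal P_\beta(\gamma):=u(0,0)-\frac12\int_0^1t\gamma(t)\dd t$. The Parisi formula reads
\[
 \lim_{N\to\infty}\frac1{\beta N}\E\log\sum_\sigma e^{\beta H_N(\sigma)}
 =\frac{\log2}\beta+\min_{\gamma\in\cU,\ \gamma\leq\beta}\mathcal P_\beta(\gamma),
\]
where for $\beta=\infty$ the left side means $\lim N^{-1}\E\max_\sigma H_N(\sigma)$. The minimizer $\gamma_\beta$ is unique \cite{ACunique,CHL}. For finite $\beta$ one has $\gamma_\beta(t)=\beta\mu_\beta([0,t])$, where $\mu_\beta$ is the Parisi measure. Let $q_\beta$ be the largest point of its support, and set $q_\infty:=1$.

Our starting point combines \cite[Theorem 1.1]{Lopatto} with \cite[Theorems 1.2 and 1.3]{Chen}.

\begin{theorem}[Support and smoothness \cite{Lopatto,Chen}]\label{thm:known}
For $\beta\in(1,\infty]$, the function $\gamma_\beta$ is smooth and strictly increasing on $[0,q_\beta)$, and $\gamma_\beta(0)=0$. If $\beta<\infty$, then $\beta^{-2}<1-q_\beta<2\beta^{-2}$.
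\end{theorem}

Write $\D(a,b)\subset\mathbb C$ for the open disc with diameter $[a,b]$. We say that $f$ is \emph{the Borel sum of its Taylor series} at a left endpoint $a$ if
\[
 \widehat f(s):=\sum_{n\geq0}\frac{f^{(n)}(a+)}{(n!)^2}s^n
\]
converges near $0$, continues holomorphically to a neighborhood of $[0,\infty)$, and satisfies
\begin{equation}\label{eq:Borel}
 f(a+t)=\int_0^\infty e^{-s}\widehat f(ts)\dd s
\end{equation}
for all small $t>0$. At a right endpoint $b$, the definition is applied to $t\mapsto f(b-t)$.

\begin{theorem}[Analytic structure at zero field]\label{thm:main}
There are absolute constants $\delta\in(0,1)$ and $K<\infty$ such that the following holds for every $\beta\in(1,\infty]$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item The restriction of $\gamma_\beta$ to $(0,q_\beta)$ extends holomorphically to
\[
 \Omega_\beta:=\bigcup\bigl\{\D(a,b):0\leq a<b<q_\beta,\ b-a\leq\delta(1-a)\bigr\},
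\]
and
\begin{equation}\label{eq:main-Gevrey}
 |\gamma_\beta^{(n)}(\zeta)|\leq\frac{K^{n+1}(n!)^2}{|1-\zeta|^{n+1/2}},
 \qquad\forall\zeta\in\Omega_\beta,\ n\geq0.
\end{equation}
In particular, $\gamma_\beta$ is real analytic on $(0,q_\beta)$. On this interval,
\begin{equation}\label{eq:main-analytic}
 |\gamma_\beta^{(n)}(t)|\leq\frac{K^{n+1}\,n!}{\min\{t,q_\beta-t\}^n\sqrt{1-t}},
 \qquad\forall n\geq0.
\end{equation}
\item The function $\gamma_\beta$ is the Borel sum of its Taylor series at $0$. If $\beta<\infty$, it is also the Borel sum of its left Taylor series at $q_\beta$.
\item The density satisfies
\begin{equation}\label{eq:main-density}
 \frac1{800\,(1-t)^{3/2}}\leq\gamma_\beta'(t)\leq\frac{2520}{(1-t)^{3/2}},
 \qquad\forall t\in[0,q_\beta).
\end{equation}
\end{enumerate}
\end{theorem}

The case $\beta=\infty$ strengthens the zero-temperature structure theorem \cite[Theorem 1.3]{Chen}. By (i) and (ii), the derivatives of $\gamma_\infty$ at any one point of $[0,1)$, including the origin, determine the whole order parameter.

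In physics the order parameter is usually written as the inverse $q(x)$ of $t\mapsto\mu_\beta([0,t])$, for $0<x<x_{\max}:=\mu_\beta([0,q_\beta))$. From high-order expansions, Crisanti and Rizzo conjectured that $q$ is smooth but nowhere analytic, and specifically that its Taylor series diverges at every point of $(0,x_{\max})$; see \cite[Section VI]{CR}. The first assertion below shows that this conjecture is false. The second upgrades the known vague convergence of $\beta\mu_\beta$.

\begin{corollary}\label{cor}
At zero field and for every $\beta\in(1,\infty)$, the function $q$ is real analytic on $(0,x_{\max})$. Moreover, $\gamma_\beta\to\gamma_\infty$ in $C^n([0,T])$ as $\beta\to\infty$, for all $n\geq0$ and $T<1$.
\end{corollary}

Analyticity does not survive reflection through the origin. The identity in the next statement was found in the physics literature; see \cite[Equation (32)]{CR}, and \cite{Temesvari} for the presence of the quartic term.

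\begin{proposition}[The origin]\label{prop:origin}
At zero field and for $\beta\in(1,\infty]$, one has $\gamma_\beta''(0)=0$ and $\gamma_\beta^{(4)}(0)=24\,(2\gamma_\beta'(0))^{5/2}>0$. Hence $t\mapsto\gamma_\beta'(|t|)$ is $C^2$ but not $C^3$ near $0$.
\end{proposition}

The qualitative part of Theorem~\ref{thm:main} is not special to the SK model. Let $\xi(t)=\sum_{p\geq2}a_pt^p$ be nonzero, with $a_p\geq0$ and radius of convergence greater than one. Fix $\beta\in(0,\infty]$, an external field $x_0\in\R$, and $\gamma\in\cU$. Define $u^\xi$ and $X^\xi$ by
\begin{gather*}
 \partial_tu^\xi+\tfrac12\xi''(t)\bigl(u^\xi_{xx}+\gamma(t)(u^\xi_x)^2\bigr)=0,\qquad u^\xi(1,\cdot)=h_\beta,\\
 \mathrm dX^\xi_t=\xi''(t)\gamma(t)u^\xi_x(t,X^\xi_t)\dd t+\sqrt{\xi''(t)}\dd W_t,\qquad X^\xi_0=x_0.
\end{gather*}

\begin{theorem}[Mixed $p$-spin models]\label{thm:mixed}
Let $0\leq a<b<1$, and suppose that
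\begin{equation}\label{eq:consistency}
 \E\,u^\xi_x(t,X^\xi_t)^2=t,\qquad\forall t\in[a,b].
\end{equation}
Then the restriction of $\gamma$ to $(a,b)$ is real analytic, and it is the Borel sum of its Taylor series at $a$ and at $b$. Unless this restriction is constant, its derivative has finitely many zeros in $[a,b]$, each of finite order.
\end{theorem}

The self-consistency equation \eqref{eq:consistency} holds for the Parisi minimizer on every interval contained in its support. See \cite[Proposition 1.1 and Corollary 3.6]{JTphase} for $\beta<\infty$, and \cite[Proposition 3]{CHL} for $\beta=\infty$ and even mixtures. At positive temperature, Theorem~\ref{thm:mixed} therefore covers the support intervals found by Lopatto for the SK model in a field \cite{LopattoField} and by Zhou in the Gardner phase of the pure $p$-spin model \cite{Zhou}.

\begin{remark}[What is not decided]
We do not determine whether the one-sided Taylor series at the endpoints converge. The exponent in \eqref{eq:main-density} is that of Pankov's scaling solution \cite{Pankov}, but we do not identify an asymptotic constant. The numerical constants in \eqref{eq:main-density} are not optimized.
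\end{remark}

Regularity of Parisi measures was first studied by Auffinger and Chen, who obtained smoothness on support intervals at positive temperature \cite[Theorem 2]{ACproperties}. They write the order parameter as a quotient of two moments and differentiate repeatedly. The regularity statements in \cite{Lopatto,Chen,Zhou,LopattoField,OpenAI} are also of class $C^\infty$. Strict positivity of the density is known: it is proved on $(0,1)$ at zero temperature in \cite{OpenAI}, and at positive temperature in a field in \cite[Theorem 1.1]{LopattoField}, whose Appendix B treats zero field. What \eqref{eq:main-density} adds is the order of the density, uniformly in $t$ and $\beta$.

We use the quotient formula in a different way. Substituting it into the Parisi PDE and the Fokker--Planck equation closes them into a system with one backward and one forward component. On a short interval $[a,b]$, we solve this system at a complex time $\zeta$ by integrating the forward component along $[a,\zeta]$ and the backward component along $[\zeta,b]$. A segment with increment $\tau$ contributes $|\tau|/\sqrt{\re\tau}$ to the Lipschitz constant of the iteration, and for both segments this is less than $\sqrt{b-a}$ exactly when $\zeta\in\D(a,b)$. Such a disc is also the domain required by the Nevanlinna--Sokal criterion for Borel summability.

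\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:complex} constructs the continuation to a disc and proves Theorem~\ref{thm:mixed}. Section~\ref{sec:density} proves \eqref{eq:main-density}, along with the estimates that make the continuation uniform in $\beta$ and near $t=1$. Section~\ref{sec:completion} finishes the proofs of the SK statements. Three technical lemmas are proved in Appendix~\ref{app:technical}, and Appendix~\ref{app:relations} identifies the borrowed ingredients.

\section{Continuation to complex times}\label{sec:complex}

\subsection{The PDE, the diffusion, and their moments}\label{sec:setting}

It is convenient to allow any time horizon. Let $L>0$, $\beta\in(0,\infty]$, and $x_0\in\R$. Let $\gamma:[0,L)\to[0,\infty)$ be nondecreasing, right-continuous, and integrable. Define $u$ and $X$ by
\begin{equation}\label{eq:PDE}
\begin{gathered}
 \partial_tu+\tfrac12(u_{xx}+\gamma u_x^2)=0,\qquad u(L,\cdot)=h_\beta,\\
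 \mathrm dX_t=\gamma(t)u_x(t,X_t)\dd t+\mathrm dW_t,\qquad X_0=x_0.
\end{gathered}
\end{equation}
Put $U_k:=\partial_x^ku$, $\sB:=U_1$, $\sC:=U_2$, and $\Gamma(t):=\E\,\sB(t,X_t)^2$.

We use the following standard facts; see \cite[Proposition 2]{CHL}, \cite[Theorem 4]{JTdynamic}, and \cite[Lemmas 3.1 and 3.3]{Chen}, after scaling to $L=1$. The function $u(t,\cdot)$ is even, convex, and one-Lipschitz. It differs from $|x|$ by a bounded function and tends uniformly to $h_\beta$ as $t\uparrow L$. For $T<L$, each $U_k$ with $k\geq1$ is bounded and continuous on $[0,T]\times\R$, and the spatially differentiated equations hold in time-integrated form. It\^o's formula then gives, along $(t,X_t)$,
\[
 \mathrm dU_k=U_{k+1}\dd W_t-\frac\gamma2\sum_{j=1}^{k-1}\binom kjU_{j+1}U_{k-j+1}\dd t.
\]

For a nonempty list $\bk=(k_1,\dots,k_d)$ of integers $k_i\geq2$, set $|\bk|:=\sum_ik_i$ and $\cM_\bk(t):=\E\prod_iU_{k_i}(t,X_t)$. We abbreviate $\cM_{(2,2,2)}$ to $\cM_{222}$, and so on. These moments are locally Lipschitz, $\Gamma'=\cM_{22}$, and almost everywhere
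\begin{equation}\label{eq:hierarchy}
 \cM_\bk'=\sum_{i<l}\cM_{\bk+e_i+e_l}-\frac\gamma2\sum_i\sum_{j=1}^{k_i-1}\binom{k_i}j\cM_{\bk[i,j]}.
\end{equation}
Here $e_i$ is a coordinate vector, and $\bk[i,j]$ replaces the entry $k_i$ by the two entries $j+1$ and $k_i-j+1$. Every list on the right has sum $|\bk|+2$.

Suppose that $\Gamma$ agrees on $[a,b]$ with a smooth function $\theta$. The case $\bk=(2,2)$ gives
\begin{equation}\label{eq:quotient}
 \cM_{22}=\theta'\quad\text{and}\quad2\gamma\cM_{222}=\cM_{33}-\theta''\qquad\text{on }[a,b).
\end{equation}
The second identity holds first almost everywhere, and then everywhere by right-continuity. If $\cM_{222}>0$, it makes $\gamma$ continuous on $[a,b)$, so \eqref{eq:hierarchy} holds there pointwise.

The main result of this section is local. The parameters $\lambda$ and $A$ serve only to obtain uniform constants in Section~\ref{sec:completion}; Theorem~\ref{thm:mixed} uses $\lambda=0$ and $A=1$.

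\begin{proposition}[Continuation to a disc]\label{prop:disc}
For every $M\geq1$ there are $\delta_M\in(0,1/M]$ and $K_M<\infty$ with the following property. Let $0\leq a<b\leq a+\delta_M$, $\lambda\in[0,M]$, and $A>0$. Assume:
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3em]
\item $b+1/M<L$ and $\gamma(b+1/M)\leq M$;
\item $\Gamma=\theta$ on $[a,b]$, where $\theta$ is holomorphic and $|\theta''|\leq MA$ on the complex $(2/M)$-neighborhood of $[a,b]$;
\item for every $t\in[a,b]$,
\[
 \int_\R\sC(t,x)e^{2\lambda|x|}\dd x\leq M,\qquad
 \E e^{-\lambda|X_t|}\leq MA,\qquad\cM_{222}(t)\geq A/M.
\]
\end{enumerate}
Then $\gamma|_{(a,b)}$ extends holomorphically to $\D(a,b)$, and
\begin{equation}\label{eq:disc-Gevrey}
 \sup_{\D(a,b)}|\gamma^{(n)}|\leq K_M^{n+1}(n!)^2,\qquad\forall n\geq0.
\end{equation}
\end{proposition}

Until the end of its proof, $K$ denotes a constant depending only on $M$, which may change between occurrences.

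\subsection{Function spaces}

All spaces are complex, and $\partial$ means $\partial_x$. Let $H^s_\lambda$ be the weighted Sobolev space with norm $\|e^{\lambda x}f\|_{H^s}+\|e^{-\lambda x}f\|_{H^s}$. Define
\[
 \cE:=\{f\in L^\infty(\R):f'\in H^2_\lambda\},\qquad
 \|f\|_\cE:=\|f\|_\infty+\|f'\|_{H^2_\lambda},\qquad
 \cF:=(H^1_\lambda)^*.
\]
For $\sigma>0$, let $\cE_\sigma$ be the Banach space with norm
\[
 \|f\|_\sigma:=\sum_{k\geq0}\frac{\sigma^k}{k!}\|\partial^kf\|_\cE.
\]
By the embedding $H^1\subset L^\infty$ and the Leibniz rule, multiplication is a bounded bilinear map on each of $H^1_\lambda$, $\cE$, and $\cE_\sigma$. Elements of $\cE$ act boundedly by multiplication on $H^1_\lambda$, and hence on $\cF$. The maps $f\mapsto f'$ and $f\mapsto f''$ are bounded from $\cE$ to $H^1_\lambda$. A finite positive measure $p$ satisfies $\|p\|_\cF\leq K\int e^{-\lambda|x|}\dd p$. All these bounds depend only on $M$.

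For $\re\tau>0$, let $P_\tau$ be convolution with $g_\tau(x):=(2\pi\tau)^{-1/2}e^{-x^2/(2\tau)}$. It acts on $\cF$ by $(P_\tau p)(f):=p(P_\tau f)$ and $(\partial P_\tau p)(f):=-p(\partial P_\tau f)$.

\begin{lemma}[Heat flow in a disc]\label{lem:heat}
Let $\tau\in\D(0,1)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item On $\cE_\sigma$ and on $\cF$, the operator $\partial P_\tau$ has norm at most $K(\re\tau)^{-1/2}$ and is holomorphic in $\tau$.
\item If $f,f'\in\cE_\sigma$, then $P_\tau f$ is holomorphic in $\tau$ with values in $\cE_\sigma$, and
\[
 \|P_\tau f-f\|_\sigma\leq K|\tau|(\re\tau)^{-1/2}\|f'\|_\sigma.
\]
\item If $p$ is a finite positive measure, then $P_\tau p$ is holomorphic in $\tau$ with values in $\cF$, and
\[
 \|P_\tau p-p\|_\cF\leq K|\tau|^{1/4}\int e^{-\lambda|x|}\dd p.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
This is shown in Appendix~\ref{app:heat}.
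\end{proof}

\begin{lemma}[Spatial analyticity]\label{lem:space}
Under \textup{(H1)} and \textup{(H3)}, there is $\sigma>0$, depending only on $M$, such that $\|\sB(t,\cdot)\|_\sigma+\|\sC(t,\cdot)\|_\sigma\leq K$ for all $t\in[a,b]$.
\end{lemma}

\begin{proof}
This is shown in Appendix~\ref{app:space}.
\end{proof}

\subsection{The holomorphic solution}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Fix $\sigma$ from Lemma~\ref{lem:space}, and put $\mathcal Y:=\cE_\sigma\times\cF$.

\smallskip\noindent\emph{Step 1: A closed system on the real interval.}
Let $p_t$ be $A^{-1}$ times the law of $X_t$, and put $\by_*(t):=(\sB(t,\cdot),p_t)$. By Lemma~\ref{lem:space} and (H3), $\|\by_*(t)\|_{\mathcal Y}\leq K$. For $a\leq s<t\leq b$,
\begin{equation}\label{eq:Duhamel}
\begin{aligned}
 \sB(s)&=P_{t-s}\sB(t)+\frac12\int_s^t\gamma(r)\,\partial P_{r-s}\bigl(\sB(r)^2\bigr)\dd r,\\
 p_t&=P_{t-s}p_s-\int_s^t\gamma(r)\,\partial P_{t-r}\bigl(\sB(r)p_r\bigr)\dd r.
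\end{aligned}
\end{equation}
The first line is Duhamel's formula, understood pointwise. The second, tested against $f\in C_c^\infty$, is It\^o's formula for $(P_{t-r}f)(X_r)$. Lemma~\ref{lem:heat} and Minkowski's inequality give
\begin{equation}\label{eq:Holder}
 \|\by_*(t)-\by_*(s)\|_{\mathcal Y}\leq K|t-s|^{1/4}.
\end{equation}
In particular, $\by_*$ is continuous and the integrals in \eqref{eq:Duhamel} are Bochner integrals.

For $\by=(f,p)\in\mathcal Y$, define
\[
 G(\zeta,\by):=\frac{p\bigl((f'')^2\bigr)-\theta''(\zeta)/A}{2\,p\bigl((f')^3\bigr)},\qquad
 \cN_1:=\tfrac12Gf^2,\qquad\cN_2:=-Gfp.
\]
The map $\by\mapsto p((f')^3)$ is a continuous polynomial on $\mathcal Y$, and its value at $\by_*(a)$ is at least $1/M$. Hence there is $\varrho\in(0,1]$, depending only on $M$, such that
\begin{equation}\label{eq:denominator}
 |p((f')^3)|\geq\frac1{2M}\qquad\text{whenever }\|\by-\by_*(a)\|_{\mathcal Y}\leq2\varrho.
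\end{equation}
Let $\mathfrak B$ be the closed ball of radius $\varrho$ about $\by_*(a)$. The maps $G,\cN_1,\cN_2$ are holomorphic near $\D(a,b)\times\mathfrak B$. On that set they are bounded by $K$ and $K$-Lipschitz in $\by$. If $\delta_M$ is small, \eqref{eq:Holder} puts $\by_*$ in $\mathfrak B$, and \eqref{eq:quotient} becomes
\begin{equation}\label{eq:closure}
 \gamma(t)=G(t,\by_*(t)),\qquad\forall t\in(a,b).
\end{equation}

\smallskip\noindent\emph{Step 2: Contraction in the disc.}
For a holomorphic map $\by:\D(a,b)\to\mathfrak B$, write $\cN_i[\zeta]:=\cN_i(\zeta,\by(\zeta))$ and define
\begin{align*}
 (\cT\by)_1(\zeta)&:=P_{b-\zeta}\sB(b)+(b-\zeta)\int_0^1\partial P_{r(b-\zeta)}\,\cN_1[\zeta+r(b-\zeta)]\dd r,\\
 (\cT\by)_2(\zeta)&:=P_{\zeta-a}p_a+(\zeta-a)\int_0^1\partial P_{r(\zeta-a)}\,\cN_2[\zeta-r(\zeta-a)]\dd r.
\end{align*}
For $0<r<1$, the arguments of $\cN_i$ lie in $\D(a,b)$ by convexity. Both $\tau=b-\zeta$ and $\tau=\zeta-a$ belong to $\D(0,b-a)$, which means that
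\[
 |\tau|^2<(b-a)\re\tau.
\]
Lemma~\ref{lem:heat}(i) therefore gives, throughout the disc,
\begin{equation}\label{eq:kernel}
 \|\tau\,\partial P_{r\tau}\|\leq K\sqrt{(b-a)/r}.
\end{equation}
The integrands are holomorphic in $\zeta$ and this bound is integrable in $r$, so $\cT\by$ is holomorphic. By \eqref{eq:Holder}, \eqref{eq:kernel}, and Lemma~\ref{lem:heat}(ii)--(iii),
\begin{align*}
 \sup\|\cT\by-\by_*(a)\|_{\mathcal Y}&\leq K(b-a)^{1/4},\\
 \sup\|\cT\by-\cT\widetilde\by\|_{\mathcal Y}&\leq K(b-a)^{1/2}\sup\|\by-\widetilde\by\|_{\mathcal Y}.
\end{align*}
For small $\delta_M$, the map $\cT$ is thus a contraction of the complete metric space of holomorphic maps $\D(a,b)\to\mathfrak B$. Let $\by=(f,p)$ be its fixed point.

When $\zeta$ is real, $(\cT\by)(\zeta)$ involves only values of $\by$ on $(a,b)$. The same formulas and estimates define a contraction on continuous maps $(a,b)\to\mathfrak B$. The restriction of $\by$ is a fixed point of this contraction, and so is $\by_*$, by \eqref{eq:Duhamel} and \eqref{eq:closure}. Hence $\by=\by_*$ on $(a,b)$, and $\gamma(\zeta):=G(\zeta,\by(\zeta))$ is a holomorphic extension bounded by $K$.

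\smallskip\noindent\emph{Step 3: The moment equations in the disc.}
Set $U_k(\zeta):=\partial^{k-1}f(\zeta)$ for $k\geq2$. Then $\|U_k(\zeta)\|_{H^1_\lambda}\leq K\sigma^{2-k}(k-2)!$. Since $H^1_\lambda$ is an algebra, there are $R,K_1\geq1$, depending only on $M$, such that the holomorphic functions
\[
 m_\bk(\zeta):=\frac{p(\zeta)\bigl(\prod_iU_{k_i}(\zeta)\bigr)}{\prod_iR^{k_i}(k_i-1)!}
\]
satisfy $|m_\bk|\leq K_1$ for all $\bk$. On $(a,b)$ the numerator is $\cM_\bk/A$. The identity theorem extends \eqref{eq:hierarchy} and \eqref{eq:quotient} to the disc. Since $\binom kj\,j!\,(k-j)!=k\,(k-1)!$, they take the form
\begin{align}
 m_\bk'&=R^2\sum_{i<l}k_ik_l\,m_{\bk+e_i+e_l}-\frac{R^2\gamma}2\sum_i\sum_{j=1}^{k_i-1}k_i\,m_{\bk[i,j]},\label{eq:m-hierarchy}\\
 2R^6\gamma\,m_{222}&=4R^6m_{33}-\theta''/A.\label{eq:m-quotient}
\end{align}
Fix $\zeta\in\D(a,b)$ and put
\[
 \mu(w,n):=\max_{|\bk|=w}|m_\bk^{(n)}(\zeta)|,\qquad d_0:=1+|\gamma(\zeta)|,\qquad d_n:=|\gamma^{(n)}(\zeta)|\quad(n\geq1).
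\]
Differentiate \eqref{eq:m-hierarchy} and \eqref{eq:m-quotient} $n$ times. Using \eqref{eq:denominator} and Cauchy's estimate for $\theta''$, we obtain
\begin{align}
 \mu(w,n+1)&\leq R^2w^2\sum_{j=0}^n\binom njd_j\,\mu(w+2,n-j),\label{eq:rec-mu}\\
 d_n/M&\leq4R^6\mu(6,n)+M^{n+1}n!+2R^6\sum_{j=0}^{n-1}\binom njd_j\,\mu(6,n-j),\label{eq:rec-d}
\end{align}
for $n\geq0$ and $n\geq1$, respectively.

\smallskip\noindent\emph{Step 4: Proof of \eqref{eq:disc-Gevrey}.}
Let $S(w,n):=(w+2n)!/w!$ and $s_n:=S(6,n)$. There is an absolute constant $K_0\geq1$ such that
\begin{equation}\label{eq:convolution}
 \sum_{j=0}^n\binom njs_j\,S(w,n-j)\leq K_0\,S(w,n),\qquad\forall w\geq6,\ n\geq0.
\end{equation}
Indeed, $S(w,n-j)/S(w,n)$ is nonincreasing in $w$, so we may take $w=6$. The summands are then symmetric under $j\mapsto n-j$. For $j\leq n/2$, the relations $s_n=(2n)!\binom{2n+6}6$ and $\binom{2n}{2j}\geq\binom nj^2\geq2^j\binom nj$ give
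\[
 \binom nj\frac{s_js_{n-j}}{s_n}\leq2^{-j}\binom{2j+6}6,
\]
which is summable in $j$.

Choose, in this order,
\[
 \varepsilon:=\frac1{4MR^6K_0},\qquad
 K_2\geq2M(4R^6+1),\qquad
 V:=\max\{M^2,\ R^2K_0K_1K_2/\varepsilon\},
\]
where $K_2$ depends only on $M$ and also bounds $d_0$. We claim that
\begin{equation}\label{eq:induction}
 \mu(w,n)\leq\varepsilon V^nS(w,n)\quad\text{and}\quad d_n\leq K_2V^ns_n,\qquad\forall w\geq6,\ n\geq1.
\end{equation}
Let $n\geq0$, and assume the claim at orders $1,\dots,n$. Recall that $\mu(w,0)\leq K_1$ and $d_0\leq K_2$. Since $w^2S(w+2,n)\leq S(w,n+1)$, inequalities \eqref{eq:rec-mu} and \eqref{eq:convolution} give
\[
 \mu(w,n+1)\leq R^2K_0K_1K_2V^nS(w,n+1)\leq\varepsilon V^{n+1}S(w,n+1).
\]
Every $\mu$ in \eqref{eq:rec-d} has a positive second argument. At order $n+1$ we therefore get
\[
 d_{n+1}\leq M\bigl(4R^6+1+2R^6\varepsilon K_0K_2\bigr)V^{n+1}s_{n+1}\leq K_2V^{n+1}s_{n+1}.
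\]
This proves \eqref{eq:induction}. Since $s_n\leq K^n(n!)^2$, the bound \eqref{eq:disc-Gevrey} follows.
\end{proof}

\subsection{Borel summation and mixed models}

\begin{lemma}[Summability criterion]\label{lem:Borel}
Let $f$ be holomorphic in $\D(0,r)$, with $|f^{(n)}|\leq K^{n+1}(n!)^2$ there for some $K$ and all $n$. Then $f$ is the Borel sum of its Taylor series at $0$.
\end{lemma}

\begin{proof}
Each derivative is Lipschitz on the convex set $\D(0,r)$, so it extends continuously to $0$. Taylor's formula along $[0,\zeta]$ gives
\[
 \Bigl|f(\zeta)-\sum_{k<n}\frac{f^{(k)}(0+)}{k!}\zeta^k\Bigr|\leq K^{n+1}n!\,|\zeta|^n,\qquad\forall\zeta\in\D(0,r),\ n\geq0.
\]
The Nevanlinna--Sokal theorem \cite{Sokal} states that, under this estimate, $\widehat f$ converges near $0$, continues to a neighborhood of $[0,\infty)$, and satisfies \eqref{eq:Borel} with $a=0$ for $0<t<r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
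Let $L:=\xi'(1)$, and let $\theta:[0,L]\to[0,1]$ be the inverse of $\xi'$. The time change $s=\xi'(t)$ gives \eqref{eq:PDE} with coefficient $\widetilde\gamma:=\gamma\circ\theta$. Hypothesis \eqref{eq:consistency} says that $\Gamma=\theta$ on $I:=[\xi'(a),\xi'(b)]$.

In the interior of $I$, the derivative $\theta'=\cM_{22}$ is bounded. Hence $\xi''>0$ on all of $[a,b]$, even when $a=0$, and $\theta$ is holomorphic near $I$. By Jensen's inequality, $\cM_{222}\geq(\theta')^{3/2}$ is bounded below on $I$. Also $\int\sC\dd x=2$. Thus (H1)--(H3) hold on every subinterval of $I$, with $\lambda=0$, $A=1$, and a single $M$. Proposition~\ref{prop:disc} shows that $\widetilde\gamma$ is analytic in the interior of $I$, so $\gamma=\widetilde\gamma\circ\xi'$ is analytic on $(a,b)$.

The map $\varphi(\zeta):=\xi'(a+\zeta)-\xi'(a)$ satisfies $1/\varphi(\zeta)=1/(\xi''(a)\zeta)+O(1)$. Since $\D(0,r)=\{\re(1/\zeta)>1/r\}$, for each $r>0$ it sends some $\D(0,r')$ into $\D(0,r)$. By Fa\`a di Bruno's formula, bounds of the form \eqref{eq:disc-Gevrey} are preserved under composition with a map holomorphic near the closure of $\D(0,r')$. Lemma~\ref{lem:Borel} therefore applies to $\gamma(a+\cdot)$. For the other endpoint, use $\xi'(b)-\xi'(b-\zeta)$ in place of $\varphi$.

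If all derivatives of $\gamma'$ vanish at a point of $[a,b]$, then analyticity or \eqref{eq:Borel} makes $\gamma$ constant on a subinterval, and hence on $(a,b)$. Otherwise each zero of $\gamma'$ has finite order and is isolated. Compactness of $[a,b]$ finishes the proof.
\end{proof}

\section{Density estimates for the SK model}\label{sec:density}

From now on $\beta\in(1,\infty]$, $L=1$, $x_0=0$, $\gamma:=\gamma_\beta$, and $q:=q_\beta$. Self-consistency on the support gives $\Gamma(t)=t$ on $[0,q)$; see \cite[Equation (2.1) and Proposition 3.2]{Chen}. By \eqref{eq:quotient},
\begin{equation}\label{eq:SK-moments}
 \cM_{22}=1\quad\text{and}\quad\cM_{33}=2\gamma\cM_{222}\qquad\text{on }[0,q).
\end{equation}

\subsection{The curvature profile}

Fix $t\in[0,q)$ and put $m:=\gamma(t)$. We have $\sC>0$. For $\beta=\infty$ this is in \cite[Lemma 3.1]{Chen}; for $\beta<\infty$ it holds because $\sC$ is a supermartingale along the diffusion, with positive terminal value. With primes denoting $x$-derivatives, define
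\[
 z:=-\frac{\sC'}{2\sC},\qquad y:=z',\qquad v:=m\sC,\qquad j:=y-v.
\]
The function $z$ is odd and the other three are even. A subscript $0$ denotes the value at $x=0$, and $c=c(t):=\sC(t,0)$.

\begin{lemma}[Shape inequalities]\label{lem:shape}
For $t\in[0,q)$ and $x\geq0$,
\begin{equation}\label{eq:j}
 j\geq0\quad\text{and}\quad-2zj\leq j'\leq zj.
\end{equation}
For $t\in(0,q)$, the density of $X_t$ is $Qe^{mu(t,\cdot)}$, where $Q$ is smooth, positive, even, and log-concave, and $Q\leq g_t$. The function $r:=-Q'/Q$ has bounded derivative, and $H:=Q''/Q=r^2-r'$ is nondecreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
Appendix~\ref{app:shape} deduces this from the results of \cite{Chen}.
\end{proof}

\begin{lemma}[Profile bounds]\label{lem:profile}
For $t\in[0,q)$ and $x\geq0$, we have $y>0$, the ratio $y/\sC$ is nondecreasing, and
\begin{gather}
 y\leq y_0\sqrt{c/\sC},\qquad z^2\leq2y_0\bigl(\sqrt{c/\sC}-1\bigr),\label{eq:growth}\\
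 \tfrac23c^2\leq y_0\leq c^2,\label{eq:y0}\\
 \sC(t,x)\leq c\sech^2(y_0x/c),\qquad\sC(t,x)\geq c/2\ \text{ if }x\leq1/(3c).\label{eq:C-profile}
\end{gather}
\end{lemma}

\begin{proof}
Since $y=v+j\geq0$, we have $z\geq0$. The identity $v'=-2zv$ and \eqref{eq:j} give
\begin{equation}\label{eq:y-prime}
 -2zy\leq y'\leq zy.
\end{equation}
Thus $y/\sC$ is nondecreasing and $y\sqrt{\sC}$ is nonincreasing. This proves the first bound in \eqref{eq:growth}. The second follows by integrating $(z^2)'=2zy\leq2y_0(\sqrt{c/\sC})'$.

We have $\int_0^\infty\sC\dd x=1$. If $y_0$ were zero, \eqref{eq:growth} would make $\sC$ constant. Hence $y>0$, and $\sC$ decreases strictly to zero. Substituting $s=\sC/c$ and using \eqref{eq:growth},
\[
 1=\int_0^1\frac{c\dd s}{2z}\leq\frac c{2\sqrt{2y_0}}\int_0^1(s^{-1/2}-1)^{-1/2}\dd s=\frac{3\pi c}{8\sqrt{2y_0}}.
\]
So $y_0\geq9\pi^2c^2/128\geq2c^2/3$.

Put $k:=y_0/c$. From $y\geq k\sC$ we get $z\geq k\sB$, and then
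\[
 \sC(t,x)=\int_x^\infty2z\sC\geq k\bigl(1-\sB(t,x)^2\bigr).
\]
At $x=0$ this says $y_0\leq c^2$. Since $\sB'=\sC$, it also gives $\sB\geq\tanh(kx)$. Inserting $z\geq k\tanh(kx)$ in $\sC=c\exp(-2\int_0^xz)$ proves the upper bound in \eqref{eq:C-profile}. Finally, as long as $\sC\geq c/2$, inequalities \eqref{eq:growth} and \eqref{eq:y0} give $z\leq c$, and hence $\sC\geq ce^{-2cx}$. The lower bound follows from $e^{-2/3}>1/2$.
\end{proof}

\subsection{A covariance formula for the density}

Fix $t\in(0,q)$ and set $\av f:=\E[\sC(t,X_t)^2f(X_t)]$. By \eqref{eq:SK-moments}, this is an average under a probability density, namely $w:=Qe^{mu}\sC^2$. Call an even function \emph{increasing} if it is nondecreasing on $[0,\infty)$. By Chebyshev's association inequality, two increasing functions have nonnegative covariance under any probability measure. Define
\begin{gather*}
 \kappa:=z-m\sB,\qquad N:=r+\kappa,\\
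 \Phi:=2z^2-v,\qquad\psi:=z^2+v,\qquad\Lambda:=z^2-j+zN.
\end{gather*}
On $[0,\infty)$ the functions $z,r,\kappa,N$ are nonnegative and nondecreasing, since $\kappa'=j$. Also $\Phi'=z(4j+6v)$ and $\psi'=2zj$. Together with Lemma~\ref{lem:shape}, this shows that
\begin{equation}\label{eq:increasing}
 \Phi,\quad\psi,\quad\psi-2j,\quad\psi+j,\quad\Lambda,\quad H+2r\kappa+\kappa^2
 \qquad\text{are increasing.}
\end{equation}

\begin{proposition}[Covariance formula]\label{prop:covariance}
One has $\av\Phi=\av\Lambda=0$, and $\cR:=\gamma'(t)\av\sC$ satisfies
\begin{align}
 \cR&=\av{2(y-2z^2)^2-24z^2v+3v^2}\label{eq:R-direct}\\
 &=\tfrac12\av{\Phi\,(H+2r\kappa+\kappa^2+\psi)}+\av{(\psi-2j)\Lambda}.\label{eq:R-covariance}
\end{align}
\end{proposition}

\begin{proof}
We have $U_3=-2z\sC$ and $U_4=(4z^2-2y)\sC$. The second identity in \eqref{eq:SK-moments} is therefore $\av\Phi=0$. Differentiating that identity with \eqref{eq:hierarchy} gives
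\[
 2\gamma'\cM_{222}=\cM_{44}-12\gamma\cM_{233}+6\gamma^2\cM_{2222},
\]
which is \eqref{eq:R-direct}.

Since $w'/w=-(3z+N)$, integration by parts gives $\av{f'}=\av{f\,(3z+N)}$. We apply this to $f=z$, $zv$, $z^3$, and $\Phi N$. By \eqref{eq:growth} and the bound on $r'$, each function involved grows at most polynomially after multiplication by $\sC^2$. The density of $X_t$ has Gaussian tails, so the integrals converge and the boundary terms vanish. The four identities are
\begin{gather*}
 \av{zN}=\av{v+j-3z^2},\qquad\av{zvN}=\av{v^2+vj-5z^2v},\\
 \av{z^3N}=3\av{z^2v+z^2j-z^4},\qquad\av{\Phi(N^2-N')}=\av{zN(4j+9v-6z^2)}.
\end{gather*}
The first gives $\av\Lambda=-\av\Phi=0$. Next, $H+2r\kappa+\kappa^2=N^2-N'+j$. By the fourth identity, the expression in \eqref{eq:R-covariance} equals
\[
 \tfrac{11}2\av{zvN}-2\av{z^3N}+\av{\tfrac12\Phi(j+\psi)+(\psi-2j)(z^2-j)}.
\]
The second and third identities turn this into
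\[
 \av{8z^4-32z^2v+5v^2-8z^2j+4vj+2j^2},
\]
which is the expansion of \eqref{eq:R-direct}.
\end{proof}

\subsection{Two-sided bounds}

\begin{proposition}[The density and the central curvature]\label{prop:cube}
For $t\in[0,q)$,
\begin{equation}\label{eq:cube}
 \tfrac2{15}c^2\leq j_0\leq c^2,\qquad\cM_{222}\geq\frac c3,\qquad\frac{c^3}{282}\leq\gamma'(t)\leq315\,c^3.
\end{equation}
\end{proposition}

\begin{proof}
By continuity we may assume $t>0$.

\smallskip\noindent\emph{Step 1: Values at $x=0$.}
Put
\[
 \alpha:=\av{z^2}>0,\qquad\omega:=\av j/\alpha,\qquad\eta:=\av{\psi-v_0}/\alpha.
\]
The identities $\av\Phi=\av\Lambda=0$ give $\av v=2\alpha$ and $\omega\geq1$. The ratio $j/y=1-m\sC/y$ is increasing and lies in $[0,1]$, and $\psi'=(j/y)(z^2)'$. Thus $(\psi-v_0)/z^2$ is a running average of $j/y$. It is therefore increasing, with values in $[j_0/y_0,1]$. In particular, $j_0/y_0\leq\eta\leq1$.

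An increasing function has average at least its value at zero. Apply this to $\psi-2j$ and $\psi+j$, and use $\av\psi=3\alpha$. We find
\begin{equation}\label{eq:at-zero}
 v_0=(3-\eta)\alpha,\qquad j_0\geq(\omega-\eta/2)\alpha,\qquad y_0\leq(3+\omega)\alpha.
\end{equation}
Hence $j_0/v_0\geq(1-\eta/2)/(3-\eta)\geq1/4$, so $y_0/5\leq j_0\leq y_0$. With \eqref{eq:y0}, this proves the first assertion. Moreover, $\eta\geq j_0/y_0\geq(\omega-\eta/2)/(3+\omega)$, which rearranges to
\begin{equation}\label{eq:eta}
 \eta\geq\frac\omega{\omega+7/2}.
\end{equation}

\smallskip\noindent\emph{Step 2: The lower bound for $\gamma'$.}
Under $w$, the density of $|z|$ at the point $z(x)$ is $2w(x)/y(x)$. By \eqref{eq:y-prime}, $(\log(w/y))'\leq-z-N\leq0$ for $x\geq0$. So $|z|$ has a nonincreasing density, and its law is a mixture of uniform laws on intervals $[0,S]$. Consequently,
\[
 \av{z^4}=\tfrac15\E S^4\geq\tfrac15(\E S^2)^2=\tfrac95\alpha^2.
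\]
Chebyshev's inequality under the density $z^2w/\alpha$, applied to $z^2$ and $(\psi-v_0)/z^2$, gives $\av{z^2(\psi-v_0)}\geq\eta\av{z^4}$. Since $\Phi$ and $\Lambda$ are centered, \eqref{eq:R-covariance} and \eqref{eq:increasing} now yield
\begin{equation}\label{eq:R-lower}
 \cR\geq\tfrac12\Cov(\Phi,\psi)\geq\Cov(z^2,\psi)\geq\tfrac45\eta\alpha^2.
\end{equation}
The middle inequality holds because $-v$ is increasing.

Suppose that $1\leq\omega\leq9/2$. Then $(\omega+7/2)(\omega+3)^2\leq100\,\omega$, because the left side is convex and the inequality holds at both ends. By \eqref{eq:at-zero}--\eqref{eq:R-lower},
\[
 \cR\geq(\omega+3)^2\alpha^2/125\geq y_0^2/125.
\]
Suppose instead that $\omega\geq9/2$. In \eqref{eq:R-direct}, use $\av{y-2z^2}=\omega\alpha$, $\av{z^2v}\leq2\alpha^2$, and $\av{v^2}\geq4\alpha^2$. This gives
\[
 \cR\geq(2\omega^2-36)\alpha^2\geq\tfrac29\omega^2\alpha^2\geq\tfrac2{25}(\omega+3)^2\alpha^2\geq y_0^2/125.
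\]
In both cases, $\av\sC\leq c$ and \eqref{eq:y0} give $\gamma'\geq4c^3/1125\geq c^3/282$.

\smallskip\noindent\emph{Step 3: The upper bound for $\gamma'$.}
Let $F:=\log(c/\sC)$, so that $F'=2z$. On $(0,\infty)$, both $we^{3F/2}$ and $1/z$ are nonincreasing. The law of $F$ under $w$ thus has a density equal to $e^{-3s/2}$ times a nonincreasing function of $s$. It is therefore stochastically dominated by the exponential law of rate $3/2$, and $\av{c/\sC}=\av{e^F}\leq3$. Jensen's inequality gives $\cM_{222}=\av\sC\geq c/3$. Finally, \eqref{eq:R-direct}, \eqref{eq:growth}, and $v\leq y$ give
\[
 \cR\leq(32+3)\,y_0^2\av{c/\sC}\leq105\,c^4,
\]
so $\gamma'\leq315\,c^3$.
\end{proof}

\begin{proposition}[The curvature scale]\label{prop:scale}
For $t\in[0,q)$,
\begin{equation}\label{eq:c-scale}
 \frac1{\sqrt{2(1-t)}}\leq c(t)\leq\frac2{\sqrt{1-t}}.
\end{equation}
Consequently \eqref{eq:main-density} holds, and $\gamma(t)\leq2/\sqrt{1-t}$ for all $t\in[0,1)$.
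\end{proposition}

\begin{proof}
Differentiate the PDE twice and set $x=0$. This gives $\partial_tc=cy_0-\gamma c^2=cj_0$. By \eqref{eq:cube},
\[
 -2\leq\partial_t(c^{-2})\leq-\tfrac4{15}.
\]
If $\beta=\infty$, then $c(t)\to\infty$ as $t\uparrow1$, because $u_{xx}\leq c(t)$ while $u(t,\cdot)\to|\cdot|$. If $\beta<\infty$, then $\gamma=\beta$ on $[q,1)$, so $u(q,\cdot)-h_\beta$ is constant and $c(q)=\beta$. In this case Theorem~\ref{thm:known} gives $(1-q)/2\leq c(q)^{-2}\leq1-q$. Integrating from $t$ to $q$ gives $(1-t)/4\leq c(t)^{-2}\leq2(1-t)$ in both cases. This is \eqref{eq:c-scale}, and with \eqref{eq:cube} it implies \eqref{eq:main-density}.

For $t<q$ we have $\gamma c=v_0\leq y_0\leq c^2$, so $\gamma\leq c$. For $q\leq t<1$ we have $\gamma=\beta\leq\sqrt{2/(1-q)}\leq\sqrt{2/(1-t)}$. The last assertion follows.
\end{proof}

\section{Completion of the proofs for the SK model}\label{sec:completion}

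\subsection{Uniform continuation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (iii) is contained in Proposition~\ref{prop:scale}. Set $M:=10^4$ and $\delta:=\min\{\delta_M,10^{-6}\}$. Fix $0\leq a<b<q$ with $b-a\leq\delta(1-a)$.

\smallskip\noindent\emph{Step 1: Rescaling.}
Put $\ell:=\sqrt{1-a}$ and
\[
 \widetilde u(s,x):=\ell^{-1}u(\ell^2s,\ell x),\qquad
 \widetilde\gamma(s):=\ell\gamma(\ell^2s),\qquad
 \widetilde X_s:=\ell^{-1}X_{\ell^2s}.
\]
These solve \eqref{eq:PDE} with $L=\ell^{-2}$ and terminal datum $h_{\beta\ell}$. We mark all the associated quantities with a tilde. The interval $[a,b]$ becomes $[\tilde a,\tilde b]$, where $L-\tilde a=1$ and $\tilde b-\tilde a\leq\delta$.

Proposition~\ref{prop:scale} gives $\widetilde\gamma(\tilde a+1/2)\leq3$, so (H1) holds. Since $\widetilde\Gamma(s)=\ell^2s$ on $[\tilde a,\tilde b]$, (H2) holds with $\theta''=0$. On this interval, Propositions~\ref{prop:cube} and~\ref{prop:scale} give
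\[
 \frac12\leq\tilde c\leq3,\qquad\widetilde\gamma'\leq8000,\qquad
 \frac{\tilde y_0}{\tilde c}=\widetilde\gamma+\frac{\tilde\jmath_0}{\tilde c}\geq\widetilde\gamma+\frac1{15}.
\]
Choose $A:=\ell^2$ and $\lambda:=\widetilde\gamma(\tilde a)+1/30$. Since $8000\,\delta<1/60$,
\begin{equation}\label{eq:lambda}
 \widetilde\gamma(s)+\frac1{60}\leq\lambda\leq\frac{\tilde y_0(s)}{\tilde c(s)}-\frac1{30},\qquad\forall s\in[\tilde a,\tilde b].
\end{equation}

\smallskip\noindent\emph{Step 2: Verification of \textup{(H3)}.}
By \eqref{eq:C-profile} and \eqref{eq:lambda},
\[
 \int_\R\widetilde\sC\,e^{2\lambda|x|}\dd x\leq12\int_\R e^{-|x|/15}\dd x=360.
\]
By \eqref{eq:cube}, $\widetilde\cM_{222}=\ell^3\cM_{222}\geq\ell^2\tilde c/3\geq A/6$.

For $s>0$, let $\tilde p$ be the density of $\widetilde X_s$. Since $0\leq\widetilde u(s,x)-\widetilde u(s,0)\leq|x|$, Lemma~\ref{lem:shape} gives an even function $\overline Q$, nonincreasing on $[0,\infty)$, such that $\overline Q\leq\tilde p\leq\overline Qe^{\widetilde\gamma(s)|x|}$. Cut the half-line into intervals of length $1/9$. On the first of them $\widetilde\sC\geq1/4$, by \eqref{eq:C-profile}. Therefore
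\[
 \int_0^\infty\tilde p\,e^{-\lambda x}\dd x
 \leq\int_0^\infty\overline Qe^{-x/60}\dd x
 \leq\sum_{k\geq0}e^{-k/540}\int_0^{1/9}\tilde p\dd x
 \leq541\cdot16\int_0^\infty\tilde p\,\widetilde\sC^2\dd x.
\]
As $\widetilde\cM_{22}=A$, this gives $\E e^{-\lambda|\widetilde X_s|}\leq MA$. The bound extends to $s=0$ by continuity.

\smallskip\noindent\emph{Step 3: Conclusion.}
Apply Proposition~\ref{prop:disc} and undo the scaling. Then $\gamma$ extends to $\D(a,b)$, with
\begin{equation}\label{eq:scaled-Gevrey}
 \sup_{\D(a,b)}|\gamma^{(n)}|\leq K_M^{n+1}(n!)^2(1-a)^{-n-1/2}.
\end{equation}
If two such discs meet, their intersection is convex and contains a real interval, so the extensions agree there. They define a holomorphic function on $\Omega_\beta$. Since $|1-\zeta|\leq1-a$ on $\D(a,b)$, we obtain \eqref{eq:main-Gevrey}.

For $t\in(0,q)$, the disc with center $t$ and radius $\frac\delta2\min\{t,q-t\}$ is one of the discs defining $\Omega_\beta$. Cauchy's estimate and the case $n=0$ of \eqref{eq:scaled-Gevrey} give \eqref{eq:main-analytic}, after enlarging $K$.

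Taking $a=0$ in \eqref{eq:scaled-Gevrey}, Lemma~\ref{lem:Borel} proves (ii) at the origin. If $\beta<\infty$, fix $a<q$ close to $q$ and let $b\uparrow q$. Then \eqref{eq:scaled-Gevrey} holds on $\D(a,q)$, and the same lemma applies to $\gamma(q-\cdot)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The function $\gamma_\beta/\beta$ is analytic with positive derivative on $(0,q_\beta)$, so its inverse is analytic. The measures $\mathrm d\gamma_\beta$ converge vaguely on $[0,1)$ to $\mathrm d\gamma_\infty$; see \cite[proof of Theorem 2]{ACZ} and \cite[Remark 1.5]{Chen}. The limit has no atoms, so $\gamma_\beta\to\gamma_\infty$ pointwise. Once $q_\beta>T$, inequality \eqref{eq:main-Gevrey} bounds every derivative on $[0,T]$ uniformly in $\beta$. The Arzel\`a--Ascoli theorem gives convergence in each $C^n([0,T])$.
\end{proof}

\subsection{The expansion at the origin}

\begin{proof}[Proof of Proposition~\ref{prop:origin}]
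At $(t,x)=(0,0)$ we have $U_2=1$ by \eqref{eq:SK-moments}, and $U_k=0$ for odd $k$. Also $U_4=-b$, where $b:=2y_0>0$. Thus $\cM_\bk=O(t)$ if $\bk$ has an odd entry. If all entries are even, then \eqref{eq:hierarchy} and $\gamma(0)=0$ give $\cM_\bk=\cM_\bk(0)+O(t^2)$.

Write $*$ for constants whose values are not needed. Equation \eqref{eq:hierarchy} gives $\cM_{55}=*t+O(t^3)$, $\cM_{334}=-b^3t+O(t^2)$, and $\cM_{33}=b^2t+O(t^3)$. By \eqref{eq:SK-moments}, $\gamma=b^2t/2+O(t^3)$. We then obtain, in order,
\begin{align*}
 \cM_{233}'&=\cM_{244}+2\cM_{334}-7\gamma\cM_{2233}=b^2-2b^3t+O(t^2),\\
 \cM_{44}'&=\cM_{55}-8\gamma\cM_{244}-6\gamma\cM_{334}=*t+3b^5t^2+O(t^3),\\
 \cM_{33}'&=\cM_{44}-6\gamma\cM_{233}=b^2+*t^2+4b^5t^3+O(t^4),\\
 \cM_{222}'&=3\cM_{233}-3\gamma\cM_{2222}=*t-3b^3t^2+O(t^3).
\end{align*}
Hence
\[
 \gamma(t)=\frac{b^2t+*t^3+b^5t^4+O(t^5)}{2\bigl(1+*t^2-b^3t^3+O(t^4)\bigr)}=\frac{b^2}2t+*t^3+b^5t^4+O(t^5).
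\]
This proves both identities. The expansion of $\gamma'(|t|)$ contains $4b^5|t|^3$ and no term in $|t|$, which proves the last assertion.
\end{proof}

\appendix

\section{Proofs of technical lemmas}\label{app:technical}

\subsection{Proof of Lemma~\ref{lem:heat}}\label{app:heat}

After conjugation by $e^{\pm\lambda x}$, the operator $P_\tau$ is the Fourier multiplier $\phi_\tau(k):=e^{-\tau(k\pm i\lambda)^2/2}$. For $\tau\in\D(0,1)$ we have $|\tau|^2<\re\tau$, and so
\[
 \re\bigl(\tau(k\pm i\lambda)^2\bigr)
 \geq\frac{\re\tau}2k^2-\lambda^2\Bigl(\re\tau+\frac{2(\im\tau)^2}{\re\tau}\Bigr)
 \geq\frac{\re\tau}2k^2-2\lambda^2.
\]
Thus $|\phi_\tau(k)|\leq e^{\lambda^2}e^{-k^2\re\tau/4}$. It follows that $P_\tau$ has norm at most $K$ on $H^s_\lambda$, and at most $K(\re\tau)^{-1/2}$ from $H^s_\lambda$ to $H^{s+1}_\lambda$. Both operator families are weakly holomorphic and locally bounded, hence holomorphic in norm.

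Transposition gives (i) on $\cF$. On $\cE$, use $\partial P_\tau f=P_\tau f'$ and $H^3_\lambda\subset\cE$. The operators commute with $\partial$, so the bound and the holomorphy pass to $\cE_\sigma$.

For (ii), use
\[
 P_\tau f-f=\frac\tau2\int_0^1\partial P_{r\tau}f'\dd r.
\]
This is the heat equation when $\tau$ is real, and both sides are holomorphic in $\tau$ at each $x$. Now apply (i).

For (iii), the bound on $\phi_{r\tau}$ for $0<r\leq1$ gives $|\phi_\tau(k)-1|\leq K\min\{1,|\tau|(1+k^2)\}$. Fourier inversion and the Cauchy--Schwarz inequality yield
\[
 \sup_xe^{\pm\lambda x}|P_\tau f-f|(x)
 \leq K\|f\|_{H^1_\lambda}\Bigl(\int_\R\frac{|\phi_\tau(k)-1|^2}{1+k^2}\dd k\Bigr)^{1/2}
 \leq K|\tau|^{1/4}\|f\|_{H^1_\lambda}.
\]
Integrating the resulting bound on $|P_\tau f-f|$ against $p$ proves (iii).

\subsection{Proof of Lemma~\ref{lem:space}}\label{app:space}

\noindent\emph{Step 1: Uniform bounds.}
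For $s>0$, let $\mathcal H_s$ be the space of bounded holomorphic functions on $\{|\im x|<\sqrt s\}$, and put $\mathcal H_0:=L^\infty(\R)$. For real $\rho>0$ and $|\eta|\leq\sqrt\rho$,
\[
 \int_\R|g_\rho(x+i\eta)|\dd x\leq2\quad\text{and}\quad\int_\R|g_\rho'(x+i\eta)|\dd x\leq4\rho^{-1/2}.
\]
Let $0\leq r<s$. Since $\sqrt s-\sqrt r\leq\sqrt{s-r}$, a shift of the contour shows that $P_{s-r}$ and $\partial P_{s-r}$ map $\mathcal H_r$ to $\mathcal H_s$, with norms at most $2$ and $4(s-r)^{-1/2}$.

Fix $t\in[a,b]$ and put $\varepsilon:=(36M)^{-2}$. For $0\leq s\leq\varepsilon$, the function $V(s):=\sB(t+\varepsilon-s,\cdot)$ is bounded by one and solves
\[
 V(s)=P_s\sB(t+\varepsilon,\cdot)+\frac12\int_0^s\gamma(t+\varepsilon-r)\,\partial P_{s-r}\bigl(V(r)^2\bigr)\dd r.
\]
The coefficient is at most $M$, by (H1). Start the Picard iteration for this equation from zero. Since $2+36M\sqrt\varepsilon=3$, every iterate has norm at most $3$ in $\mathcal H_s$. On the real line, each iteration multiplies the uniform distance to $V$ by at most $4M\sqrt\varepsilon<1$. By Montel's theorem, $\sB(t,\cdot)=V(\varepsilon)$ extends to an element of $\mathcal H_\varepsilon$ of norm at most $3$. Cauchy's estimate gives $\|\partial^k\sB(t,\cdot)\|_\infty\leq K^{k+1}k!$.

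\smallskip\noindent\emph{Step 2: Weighted bounds.}
Integrating by parts $k$ times and using Step 1 and (H3),
\[
 \int e^{\pm2\lambda x}(\partial^k\sC)^2\dd x
 =(-1)^k\int\sC\,\partial^k\bigl(e^{\pm2\lambda x}\partial^k\sC\bigr)\dd x
 \leq M(1+2M)^kK^{2k+2}(2k+1)!.
\]
To justify the equality, insert a smooth cutoff and remove it by dominated convergence on the right; this is possible because $\sC e^{2\lambda|x|}$ is integrable. Taking square roots gives $\|\partial^k\sB(t,\cdot)\|_\cE\leq K^{k+1}k!$ with a larger $K$. The lemma holds with $\sigma:=1/(2K)$.

\subsection{Proof of Lemma~\ref{lem:shape}}\label{app:shape}

\noindent\emph{Step 1: Proof of \eqref{eq:j}.}
We use the following part of \cite[Proposition 3.10]{Chen}. Start from $(f,a)=(\log\cosh,1)$ and apply finitely many operations, each of which either replaces $f$ by $a^{-1}\log P_se^{af}$ or lowers $a$ to a smaller positive number. Regard $\mathsf c=f''$ as a function of $B=f'$, and put $\mathsf z:=-\mathsf c_B/2$ and $\mathsf J:=\mathsf z_B-a$. Then
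\[
 \mathsf J\geq0\quad\text{and}\quad0\leq\mathsf c\,\mathsf J_B\leq3\mathsf z\mathsf J,\qquad\forall B\in[0,1).
\]
Since $\partial_x=\mathsf c\,\partial_B$, our functions for the pair $(f,a)$ are $z=\mathsf z$ and $j=\mathsf c\mathsf J$, and $j'=-2zj+\mathsf c^2\mathsf J_B$. The displayed inequalities are therefore \eqref{eq:j}. They are invariant under $(f,a)\mapsto(\beta'^{-1}f(\beta'\cdot),\beta'a)$. Hence they hold for the solution with terminal datum $h_{\beta'}$, where $\beta'<\infty$, and any nondecreasing step coefficient with values in $(0,\beta']$.

Take $\beta_n:=\beta$ if $\beta<\infty$, and $\beta_n:=n$ otherwise. Choose step functions $\alpha_n\in\cU$ with values in $(0,\beta_n]$, uniformly bounded on compact subsets of $[0,1)$, such that $\alpha_n\to\gamma$ in $L^1$ and $\alpha_n(t)\to\gamma(t)$. The terminal data $h_{\beta_n}$ converge uniformly to $h_\beta$. Under these conditions, \cite[Lemma 3.3]{Chen} gives local uniform convergence of all spatial derivatives at time $t$. Since $\sC>0$, inequalities \eqref{eq:j} pass to the limit. In particular, $u_{xxx}=-2z\sC\leq0$ on $[0,q)\times[0,\infty)$.

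\smallskip\noindent\emph{Step 2: The function $Q$.}
The Girsanov representation in \cite[Lemma 3.6 and Appendix B.1]{Chen} reads
\[
 Q(x)=g_t(x)\,\E\exp\Bigl(-\int_0^tu\bigl(s,\tfrac stx+\mathfrak b_s\bigr)\dd\gamma(s)\Bigr),
\]
where $\mathfrak b$ is a Brownian bridge from $0$ to $0$ on $[0,t]$. The function $u$ is nonnegative and even, with bounded spatial derivatives of positive order. Thus $Q$ is smooth, positive, and even, $Q\leq g_t$, and $(\log Q)''$ is bounded.

Keep $u$ fixed, and replace $\mathrm d\gamma$ by finitely supported measures on $(0,t]$ that converge weakly to it. By dominated convergence, the resulting functions $Q_n$ converge pointwise to $Q$, together with two derivatives. Each $Q_n$ is obtained from a Gaussian density by alternating heat flow with multiplication by factors $e^{-du(s,\cdot)}$, where $d>0$.

Both operations preserve evenness, log-concavity, and the monotonicity of $H$; this is Steps 1--3 of the proof of \cite[Proposition 3.7]{Chen}. For heat flow, the reasons are Pr\'ekopa's theorem and total positivity of order two of $g_s(x-x')+g_s(x+x')$ on $(0,\infty)^2$. Multiplication replaces $H$ by $H+2dr\sB+d^2\sB^2-d\sC$, and each added term is nondecreasing on $[0,\infty)$ because $u$ is even and convex and $u_{xxx}\leq0$ there. These properties pass from $Q_n$ to $Q$.

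\section{Relations to earlier work}\label{app:relations}

The moment equations \eqref{eq:hierarchy} and the quotient formula \eqref{eq:quotient} come from \cite{ACproperties}; they appear in physics notation in \cite[Section III]{CR}. Short-time fixed-point arguments for forward--backward parabolic systems are familiar from mean-field games; see \cite{CGM}. Time analyticity for semilinear initial-value problems is classical \cite{Henry}, and Step 1 of Appendix~\ref{app:space} is a standard argument in the spirit of \cite{GK}. The contribution of Section~\ref{sec:complex} is to continue the closed Parisi system to the full disc over an interval, and to bound all derivatives up to the boundary of that disc.

The finite Cole--Hopf inequalities behind \eqref{eq:j} are due to Lopatto \cite{Lopatto}, and we quote them from \cite{Chen}. The monotonicity of $H$ is taken from \cite{Chen}. Proposition~\ref{prop:covariance} rearranges, at a fixed time, the crossing computation of \cite[Proposition 4.2]{Chen} and \cite[Proposition 9.1]{Lopatto}. The observation that this computation also controls the density is in \cite{OpenAI} and \cite{LopattoField}. The latter paper works with normalized versions of $z,v,j$ and proves profile bounds of the type \eqref{eq:C-profile} at positive temperature. Propositions~\ref{prop:cube} and~\ref{prop:scale} supply the quantitative form needed here: the density is comparable to $u_{xx}(t,0)^3$, with absolute constants.

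\end{document}
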